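# Any drift in player sampling forces slower Nash equilibrium finding

Claude

*Autonomous unpublished manuscript*

**Abstract.** In smooth monotone games, players who update in step reach Nash error $O(1/T)$ in $T$ iterations, however many they are. We show that this rate is lost as soon as their sampling frequencies may drift. For every drift $\delta>0$ there is $c>0$ such that no learning rule guarantees an error below $T^{-1+c}$ uniformly in the number of players. The rules may be nonlinear, randomized and player-specific, with unbounded memory and knowledge of $T$ and $\delta$. Each player sees its own gradient, with arbitrarily small noise, whenever it is sampled. The proof reduces the question to a quadratic prediction problem and builds a cascade of hidden time changes for that problem.

---

Large games are often solved by letting only some players move at each iteration. Jelassi et al. (2020) analysed this idea for extra-gradient. Their guarantees require all players to be sampled with the same probability, and their experiments show that the sampling scheme strongly affects speed.

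When the players are separate agents, frequencies can only be approximately equal, and an agent does not see how often the others move. One may hope that a well-designed rule tolerates a small imbalance. For instance, players could estimate their relative speed from their gradients, or synchronize by signalling through the game. We prove that in massive games no such device preserves the synchronous rate.

- We define player sampling with drift $\delta$ (§3.2). Without drift, the rate $O(1/T)$ is attainable (§4.1).
- For every $\delta>0$, we prove that every learning rule loses a polynomial factor (§4.2). This holds for cocoercive games with scalar players, fresh gradients and a schedule fixed in advance.

*Table 1: Best worst-case Nash error after $T$ iterations, uniformly in the number of players and with negligible noise. $\Omega$ is the diameter of the strategy space.*

| Sampling | Nash error |
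|---|---|
| Simultaneous, or drift $\delta=0$ | $O(\Omega^2/T)$ |
| Any drift $\delta>0$ (this work) | at least $\Omega^2/T^{1-c(\delta)}$ |

## 2 Related work

**Player sampling.** Block-coordinate methods reach the $1/T$ rate of extra-gradient (Nemirovski, 2004) under cyclic orders (Song & Diakonikolas, 2021) or fixed sampling distributions (Diakonikolas, 2024). Fixed-point iterations have been analysed under identically distributed activations (Combettes & Pesquet, 2015) and with one update per block and epoch (Chow et al., 2017). In all these works the relative frequencies are constant in time.

**Asynchronous learning.** Classical asynchronous theory relies on diagonal dominance or on a potential (Bertsekas & Tsitsiklis, 1989). The closest work to ours is Wang et al. (2025). They prove convergence of asynchronous gradient-based play under a quasidominance condition, and observe that strong monotonicity is not enough. That failure concerns particular dynamics, and the impossibility theorem of Hart & Mas-Colell (2003) concerns memoryless dynamics. We know of no earlier bound showing that small drift costs a polynomial factor for all rules.

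**Lower bounds.** In synchronous play the order $1/T$ is optimal for the fixed-point residual (Park & Ryu, 2022). Building a hard operator by interpolation, and dualizing the interpolation constraints, comes from performance estimation (Drori & Teboulle, 2014; Ryu et al., 2020). We also use standard tools of elliptic regularity: real interpolation, difference quotients, the IMS localization identity and Hardy's inequality.

## 3 Solving monotone games without a common clock

### 3.1 Solving monotone games with gradients

There are $n$ players. Player $i$ chooses $\theta^i\in[-1,1]$ and has a loss $\ell_i(\theta)$. The strategy space $\Theta=[-1,1]^n$ has diameter $\Omega=2\sqrt n$. Let $F=(\nabla_i\ell_i)_i$ be the simultaneous gradient.

**Assumption 1.** For all $\theta,\theta'$, $\ \langle F(\theta)-F(\theta'),\theta-\theta'\rangle\ge\|F(\theta)-F(\theta')\|_2^2$.

Thus $F$ is monotone and $1$-Lipschitz. We measure accuracy by the Nash error
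$$\mathrm{Err}_N(\theta)=\sum_i\Big[\ell_i(\theta)-\min_{z\in[-1,1]}\ell_i(z,\theta^{-i})\Big].$$

### 3.2 Player sampling with drift

At iteration $r$, some players are sampled. Each of them observes $\nabla_i\ell_i(\theta_r)$ plus independent $\mathcal N(0,\sigma^2)$ noise, and picks a new strategy. The others observe nothing and keep their strategies.

**Definition 1.** A schedule is *$\delta$-balanced* if, in any $m$ consecutive iterations, the number of times each player is sampled differs from $m/2$ by at most $\delta m+3$.

**Definition 2.** A *learning rule* for player $i$ is any measurable map from its past observations and private randomness to $[-1,1]$. It may depend on $i,n,T,\delta$ and $\sigma$.

## 4 Convergence limits for monotone games

### 4.1 The rate without drift

**Theorem 1** (adapted from Lieder, 2021)**.** Under Assumption 1, some learning rule achieves $\mathbb E\,\mathrm{Err}_N(\theta_T)=O(\Omega^2(1/T+\sigma T))$ for every $0$-balanced schedule.

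The proof is in Appendix A. For noiseless synchronous play, the $1/T$ rate extends to all Lipschitz monotone games (Cai & Zheng, 2023).

### 4.2 A polynomial loss under any drift

**Theorem 2.** For every $\delta\in(0,1/4)$ there are $c>0$ and $T_0$ with the following property. Let $T\ge T_0$, let $\sigma>0$, and let $(p_r)_{r=0}^T$ be a probability vector. For all sufficiently large $n$ and any learning rules of the $n$ players, there are a game satisfying Assumption 1 and a deterministic $\delta$-balanced schedule such that
$$\mathbb E\sum_{r=0}^Tp_r\,\mathrm{Err}_N(\theta_r)\ \ge\ \Omega^2\,T^{-1+c}.$$

The proof is in Appendix B. The choice of $p$ covers both the last iterate and the time-averaged error. Averaged iterates are also covered, since a rule that knows $T$ can finish by playing any output it has computed.

The noise is not the cause of the loss. The exponent does not depend on $\sigma$, and for $\sigma\le T^{-2}$ Theorem 1 still gives $O(\Omega^2/T)$. Noise is used only to make the expected response of a rule continuous.

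**Mechanism.** A player must choose its strategy before seeing the gradient there. By duality, the unavoidable error is at least the value of one step of foresight in a quadratic prediction problem. With a known clock, the adversary can always make this value of order $1/T$.

The optimal prediction has a singularity wherever information arrives. In the critical case its squared slope then has a logarithmically large sum. Small hidden time changes turn this slope into many new pieces of valuable information, at the price of a constant depending on $\delta$. The logarithm beats this constant over a bounded number of scales, and repeating the step gives a power of $T$.

## 5 Conclusion

In massive games, the synchronous rate requires the players' sampling frequencies to stay in step, unless the players have another source of timing information. Our exponent $c(\delta)$ is very small, and we do not determine the optimal one. The theorem needs $n$ large compared with $T$. It does not cover shared randomness, or discontinuous rules with exactly noiseless gradients.

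---

Appendix A recalls two known results and proves Theorem 1. Appendix B proves Theorem 2.

## A Existing results

**Kirszbraun's theorem.** A nonexpansive map from a subset of a Euclidean space into that space extends to a nonexpansive map on the whole space. The inequality of Assumption 1 says that $2F-I$ is nonexpansive, so maps satisfying it also extend.

**Halpern iteration** (Lieder, 2021). Let $S$ be nonexpansive with a fixed point $z_\star$, and let $z_{m+1}=\frac{1}{m+2}z_0+\frac{m+1}{m+2}Sz_m$. Then $\|z_m-Sz_m\|_2\le2\|z_0-z_\star\|_2/(m+1)$.

*Proof of Theorem 1.* If $\delta=0$, the $j$-th sampling of each player occurs within $8$ iterations of $2j$. Each player groups its samplings into blocks of $40$. It uses the gradient seen at the 20th and moves at the 40th. All players then read gradients at the same profile.

They can therefore run the Halpern iteration for $S=\mathrm{proj}_\Theta(I-F)$ for $m=\lfloor T/200\rfloor$ steps, and then play $Sz_m$. Optimality of the projection gives $\mathrm{Err}_N(Sz)\le2\Omega\|z-Sz\|_2$. By nonexpansiveness, noise adds $O(\sigma\sqrt n\,T)$ to the expected residual. ∎

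## B Proofs

**Outline.** §B.1 reduces Theorem 2 to a statement about weighted graphs, Proposition 1. §B.2 makes the weights translation invariant. §B.3 collects estimates for such weights. §B.4 constructs one step of the cascade, and §B.5 iterates it.

**Notation.** Constants in $\lesssim$ and $O(\cdot)$ depend only on $\delta$, unless a subscript says otherwise. We take $T$ large and put
$$\kappa=10^{-3},\qquad N=200/\kappa,\qquad\varepsilon=T^{-1+c},\qquad R=T^{0.2},\qquad H=T^{10\kappa}.$$
The exponent $c<1/(2N)$ is fixed in §B.5. Lengths are rounded to powers of two, and sums over $D$ run over powers of two. We write $\Delta_bz(t)=z(t)-z(t-b)$ and $\nabla=\Delta_1$.

### B.1 From learning rules to a prediction problem

The *mean response* maps a sequence of true gradients to the expected strategy of a uniformly chosen player who has observed them with noise. It is bounded by $1$ and Lipschitz, with a constant depending only on $\sigma$ and $T$.

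A *trial* consists of a $\delta$-balanced schedule for one player and a sequence $g\in[-1,1]^{T+1}$. Let $x_r$ be the mean response to the values of $g$ at the sampling times before $r$. Put
$$A_{rr'}=(g_r-g_{r'})(x_r-x_{r'})-2(g_r-g_{r'})^2,\qquad A_0=\sum_rp_r(g_rx_r+|g_r|).$$

**Lemma 1.** Suppose that for every continuous response bounded by $1$, and all multipliers $\Lambda_{rr'}\ge0$, some trial has $A_0+\sum_{r<r'}\Lambda_{rr'}A_{rr'}\ge\varepsilon/10$. Then Theorem 2 holds with lower bound $\Omega^2\varepsilon/80$.

*Proof.* The convex hull of the vectors $(A_0,(A_{rr'}))$ is compact and contains $0$. Suppose it misses the set $\{A_0\ge\varepsilon/10,\ A_{rr'}\ge0\}$. Strict separation gives nonnegative multipliers, and that of $A_0$ is positive because $0$ lies in the hull. This contradicts the hypothesis. So some finite mixture of trials has mean $A_0\ge\varepsilon/10$ and mean $A_{rr'}\ge0$ for all pairs.

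Regard $x_r$ and $g_r$ as vectors indexed by these trials, with the inner product given by the mixture weights. Then
$$\langle g_r-g_{r'},x_r-x_{r'}\rangle\ge2|g_r-g_{r'}|^2.$$
Set $G=g_r$ on a small ball around each $x_r$. Thanks to the factor $2$, $G$ is well defined and satisfies the inequality of Assumption 1, even after a small change of the weights.

Split the players into one group per trial, with proportions close to the weights. A random split shows that each group's mean response on its trial can be made close to the overall one. Use the proportions as weights and extend $G$ by Kirszbraun's theorem. Let $F_i(\theta)$ be the coordinate of $G(\text{group means of }\theta)$ for the group of $i$. Then $F$ satisfies Assumption 1, and it is the simultaneous gradient of $\ell_i=\int_0^{\theta^i}F_i(v,\theta^{-i})\,dv$.

Give each group the schedule of its trial. By the law of large numbers and induction on $r$, with probability tending to one the group means stay well inside the balls. The gradients are then exactly those of the trials, also after any unilateral deviation. Hence $\mathrm{Err}_N(\theta_r)=\sum_i(F_i\theta^i_r+|F_i|)$, and the expected weighted error is at least $n\varepsilon/20$.

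The construction tolerates a small uniform change of the response. The responses with the given Lipschitz constant form a compact set, so one threshold on $n$ serves for all rules. ∎

**A hidden clock.** Fix $\Lambda$. Let $\alpha_1,\alpha_2,\alpha_3$ be independent and supported on $[-\delta/10,\delta/10]$. The first two have density proportional to $(1-(10\alpha/\delta)^2)^N$. The third has a smooth even density. Define $\phi(r)$ by
$$\phi+\alpha_3\,\mathrm{dist}(\phi,2T^{1/2}\mathbb Z)=\tfrac12\big((1+\alpha_1)r+\alpha_2\min(r,T^{1-\kappa})\big).$$
Iteration $r$ is assigned to the *site* $\lfloor\phi(r)\rfloor\in\{0,\dots,T\}$. For sites $t\ne t'$ put
$$M(t,t')=T^{-40}+\sum_{r<r'}\Lambda_{rr'}\Pr\big(\{\lfloor\phi(r)\rfloor,\lfloor\phi(r')\rfloor\}=\{t,t'\}\big),$$
$$P(t)=T^{-40}+\sum_rp_r\Pr(\lfloor\phi(r)\rfloor=t),$$
$$\|z\|^2=\sum_{t<t'}M(t,t')(z(t)-z(t'))^2+\sum_tP(t)z(t)^2 .$$
From now on $\langle\cdot,\cdot\rangle$ is the inner product of this norm. Projections of random functions refer to $\mathbb E\|\cdot\|^2$.

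**Definition 3.** A *scenario* is a finite probability space carrying:

- a fair sign $\xi$;
- a filtration $(\mathcal F_j)$, with $\mathcal F_{-1}$ trivial;
- a random map $\tau$ on sites, with $\tau(0)=0$ and increments in $\{0,1\}$. Zero increments are called *ties*, and must be at least $1/\delta$ apart.

A process $z(t)=z_{\tau(t)}$ is *adapted* if each $z_j$ is $\mathcal F_j$-measurable. It is *predictable* if each $z_j$ is $\mathcal F_{j-1}$-measurable. Call these spaces $\mathcal A\supset\mathcal P$. When $\tau$ is deterministic we also allow any space $\mathcal A\supset\mathcal P$ that is stable under truncation and whose processes are $\mathcal F_j$-measurable at the last site with $\tau=j$.

The *gain* of the scenario is $\mathbb E\|\mathrm{proj}_{\mathcal A}\xi-\mathrm{proj}_{\mathcal P}\xi\|^2$, where $\xi$ is viewed as a constant function.

**Proposition 1.** For small enough $c=c(\delta)$, large $T$ and every $\Lambda$, some scenario has gain greater than $\varepsilon$.

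*Proof of Theorem 2.* Take this scenario, independent of $\phi$. Let $g=\frac14(\mathrm{proj}_{\mathcal A}\xi-\mathrm{proj}_{\mathcal P}\xi)$. Truncation shows that both projections lie in $[-1,1]$, so $|g|\le1$.

Form a random trial with $g_r=g(\lfloor\phi(r)\rfloor)$, sampling the player at $r$ when $\tau(\lfloor\phi(\cdot)\rfloor)$ increases between $r$ and $r+1$. The slope of $\phi$ is within $\delta/5$ of $1/2$, so this schedule is $\delta$-balanced.

The observation made at index $j$ is $\mathcal F_j$-measurable. The response $x$ is therefore predictable, and $\mathbb E\langle g,x\rangle=0$. Since $|g|\ge\xi g$,
$$\mathbb E\Big[A_0+\sum\Lambda_{rr'}A_{rr'}\Big]\ge\mathbb E\big[\langle g,x\rangle+\langle g,\xi\rangle-2\|g\|^2\big]-O(T^{-38})=\frac{\text{gain}}8-O(T^{-38}).$$
Lemma 1 applies. Halving $c$ absorbs the factor $80$. ∎

**For the rest of the proof, assume that every scenario has gain at most $\varepsilon$.**

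A sign is *revealed at site $t$* if it enters the filtration at index $\tau(t)$. Delaying some reveals by one index gives a space between $\mathcal P$ and $\mathcal A$. It therefore raises the squared distance from $\xi$ to $\mathcal A$ by at most the gain.

In the *basic scenario* $k$ there are no ties, and $\xi$ is revealed at site $k$. Let $V(k)$ be its squared distance. Then
$$V(0)=0,\qquad V(T+1)\ge1,\qquad V(k+1)-V(k)=\langle1,u_k\rangle^2\le\varepsilon.\tag{1}$$
Here $u_k$ is the unit vector that vanishes before $k$ and is orthogonal to all functions supported after $k$. The $u_k$ are orthonormal. By the maximum principle we may take $0\le u_k\le u_k(k)$.

### B.2 Reduction to translation-invariant weights

For $d\ge1/4$ define a probability on integer lags by
$$\nu_d(j)=\mathbb E\big[(1+\alpha_3)\,(1-|j-d/(1+\alpha_3)|)_+\big].$$
It is supported in $[d/2-1,2d+1]$, and $|\nabla^a\nu_d|\lesssim d^{-1-a}$ for $a\le2$. It shares a constant fraction of its mass with its translate by any integer up to $\max(1,d/C)$, for some $C=C(\delta)$.

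**Lemma 2.** There are an interval $I$ of length $R$ over which $V$ increases by at least $R/(4T)$, a finite measure $\lambda$ on $[1/4,T^{0.4}]$, and a number $\lambda_\infty$, such that the following holds for sites $t,t'$ within $2T^{0.4}$ of $I$. Write $m=\int\nu_d\,d\lambda(d)$.

(a) The pairs with $r'-r\le T^{0.4}$ contribute $(1+O(T^{-0.4}))\,m(|t-t'|)+O(T^{-90})$ to $M(t,t')$. The remaining weight at $t$, including $P(t)$, totals $(1+O(T^{-0.4}))\lambda_\infty$.

(b) Let $t''>t$ be any site. If $\rho=T^{2\kappa}|t-t'|/(t''-t)$ is below a small constant, then $M(t',t'')=(1+O(\rho))M(t,t'')$. Also $P(t')=(1+O(T^{2\kappa-1}|t-t'|))P(t)$.

*Proof.* **Avoiding large multipliers.** Call a pair heavy if its multiplier exceeds $T^{100}$. Let $r$ belong to a heavy pair with other member $r'$, and suppose the range $J_r$ of $\phi(r)$ meets $[T^{1-\kappa},T]$. Its *core* consists of the sites at distance at least $T^{-1/N}|J_r|$ from its ends.

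Let $t$ be in the core. For each $\alpha_3$, the equation $\phi(r)=t$ has a solution $(\alpha_1,\alpha_2)$ at distance $\gtrsim T^{-1/N}$ from the boundary of the parameter square. The density near it is $\gtrsim T^{-2}$.

- If $r'<r$, the event $\phi(r)\in[t,t+1/4)$ joins $t$ to an earlier site.
- If $r'>r$, then given $\alpha_3$ the pair $(\phi(r),\phi(r'))$ has density at least $T^{-10}$ on a square of side $T^{-2}$ centred on the line $\phi(r)=t$. So some site is paired with each of $t-1$ and $t$ with probability at least $T^{-20}$.

In both cases $t$ is joined to an earlier site by at most two edges of weight at least $T^{50}$. Hence $u_t(t)^2\le2T^{-50}$, and $V(t+1)-V(t)\le T^{-2}$.

The union of these ranges has a subcover with overlap at most two. It has $O(\log T)$ members, because each $J_r$ has length comparable to its right endpoint. Discard:

- the non-core parts of these members;
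- the first $2T^{1-\kappa}$ sites;
- all sites within $4T^{0.4}$ of an end of a member or of a multiple of $T^{1/2}$.

These are $O(T^{1-1/N})$ sites, so by (1) $V$ increases by $o(1)$ on them and on the cores. Some interval $I$ of length $R$ that meets the remaining sites therefore has the required increase. Near $I$, only pairs with total multiplier $O(T^{102})$ contribute.

**Moving the parameters.** Translate $(\alpha_1,\alpha_2)$ by a vector of length $\beta\le T^{-\kappa}/2$. The density changes by a factor $1+O(\beta T^\kappa)$, except within $2T^{-\kappa}$ of the boundary, where it is $O(T^{-200})$. This exception contributes $O(T^{-98})$ to any weight.

Near $I$, the equation defining $\phi$ is linear. A translation of length $O(T^\kappa|t-t'|/(r'-r))$ moves $\phi(r)$ by $t'-t$ and fixes $\phi(r')$. A translation of $\alpha_2$ by $O(T^{\kappa-1}|t-t'|)$ also moves $\phi(r)$ by $t'-t$. This proves (b) and the second claim of (a).

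For the first claim, all relevant values of $\alpha_2$, given $\alpha_1$, lie in an interval of length $O(T^{\kappa-1/2})$. So the density of $\phi(r)$ near $I$ is, within the stated errors, $1\pm\alpha_3$ times a function of $\alpha_1$. Moreover $\phi(r')-\phi(r)=d/(1\pm\alpha_3)$, with $d=(1+\alpha_1)(r'-r)/2$. Integrating over the position within a site and over $\alpha_3$ gives $\nu_d$. ∎

Put
$$\psi(D)=\lambda_\infty+\int\min(1,d/D)^2\,d\lambda(d).$$
Let $J$ be an interval of length $D\le4R$ within distance $4R$ of $I$, and let $z$ vanish before $J$. Then
$$\psi(D)\sum_Jz^2\lesssim\|z\|^2,\qquad(\psi(1)-\lambda_\infty)\sum_J|\nabla z|^2\lesssim\|z\|^2.\tag{2}$$

For the first bound, telescope backwards along each short lag. Long backward edges and $P$ control $z(t)^2$ directly. For a long forward edge $(t,t'')$, use the path $t,t'',t-D$ and Lemma 2(b). For the second bound, use two-edge paths and the overlap of $\nu_d$ with its unit translate.

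Let $y_J\ge0$ be the projection of $1$ on the functions supported after $J$. Then
$$\langle1-y_J,z\rangle=\sum_{t\le\max J}f_J(t)z(t),\qquad f_J(t)=P(t)+\sum_{t'}M(t,t')y_J(t')\ge0.\tag{3}$$

**Lemma 3.** $D\psi(D)\lesssim T^c\psi(1)$ for $1\le D\le R$.

*Proof.* We may assume that $D$ is a power of two. Choose $J\subset I$ of length $D$ over which $V$ increases by at least $D/(4T)$, and write $f=f_J$. By (2) and (3), $D/T\lesssim\sum_Jf^2/\psi(D)$. It suffices to show that $\sum_Jf^2\lesssim\varepsilon\psi(1)$.

The last site of $J$ satisfies this bound by (1). Split the other sites into $O(1)$ arithmetic progressions with spacing at least $4/\delta$, and let $(t_i)$ be one of them.

Take independent fair signs $\zeta_i$. Tie $t_i$ to $t_i-1$ if $\xi\zeta_i=1$, and to $t_i+1$ otherwise. These three sites carry two deterministic indices $j_i$ and $j_i+1$. Reveal $\xi$ just after $J$.

Suppose first that each $\zeta_i$ is revealed at index $j_i+2$. Then the value of an adapted process at any site up to $\max J$ is independent of $\xi$. By (3), the projection of $\xi$ is $\xi y_J$.

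Now reveal $\zeta_i$ at index $j_i$. The process $z$ equal to $\zeta_if(t_i)$ at index $j_i$, and to zero elsewhere, becomes adapted. It satisfies
$$\mathbb E\Big[\xi\sum fz\Big]=\tfrac12\sum_if(t_i)^2,\qquad\mathbb E\|z\|^2\lesssim\psi(1)\sum_if(t_i)^2.$$
So the squared distance drops by $\gtrsim\sum_if(t_i)^2/\psi(1)$. It can drop by at most $2\varepsilon$. ∎

Say that a scenario is *inside* an interval $W$ if all ties, and all reveals after $\mathcal F_0$, occur strictly inside $W$, all randomness is revealed by then, and $\xi$ is independent of the other randomness.

**Lemma 4.** There are an interval $W$, relabelled as $[0,H)$, and a function $f$ on $W$ with the following properties. Move $\lambda_\infty/2$ and the mass of $\lambda$ beyond $4R$ to an atom of $\lambda$ at $4R$, and replace the norm by
$$\|z\|^2=\sum_{t<t'\in\mathbb Z}m(t'-t)(z(t)-z(t'))^2.\tag{4}$$
For a scenario inside $W$, let $y$ minimize $\mathbb E[\|z\|^2-2\xi\sum_Wfz]$ over $z\in\mathcal A$ supported in $[0,R)$, and let $V$ be the minimum. Then:

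(a) $\mathbb E\|y\|^2\lesssim\varepsilon H$, and the squared distance from $y$ to the predictable processes supported in $[0,R)$ is $O(\varepsilon)$.

(b) For the basic scenarios, $V(5H/8)-V(3H/8)\gtrsim H/T$.

(c) $|\Delta_bf|\lesssim T^{4\kappa}(b/H)\sqrt{\varepsilon\psi(H)}$ on $[H/16,15H/16]$, for $b\le T^\kappa$.

*Proof.* We start in the original norm. Let $\hat I$ be the interval of length $4R$ centred on $I$. By Lemma 3, $\lambda_\infty\le\psi(1)/2$.

Let $z$ vanish before $\hat I$, and let $t\in\hat I$. Comparing $z(t)$ with its average over the preceding $\sqrt R$ sites, (2) and Lemma 3 give
$$\psi(R)z(t)^2\lesssim\big(R^{-1/2}+R^{1/2}\psi(R)/\psi(1)\big)\|z\|^2\lesssim T^cR^{-1/2}\|z\|^2.$$
As the $u_k$ are orthonormal, $\psi(R)\sum_{k,t\in\hat I}u_k(t)^2\lesssim T^cR^{1/2}$.

Consider the intervals of length $H$ whose middle quarters tile $I$. By (1), a fraction $\gtrsim T^{-c}$ of them have an increase of $V$ that is $\gtrsim H/T$ on the middle quarter. By Markov's inequality one of these, $W$, also satisfies
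$$\psi(R)\sum_{k\in W,\,t\in\hat I}u_k(t)^2\lesssim HT^{2c}R^{-1/2}\le T^{-0.08}.\tag{5}$$

For a function on $W$, let $Q$ be the least squared norm of an extension that vanishes before $W$. The best extension $u$ lies in the span of $(u_k)_{k\in W}$. Let $\chi$ equal $1$ up to $R/2$ and decrease linearly to $0$ at $R$. We use the identity
$$\|\chi u\|^2=\langle u,\chi^2u\rangle+\sum_{t<t'}M(t,t')(\chi(t)-\chi(t'))^2u(t)u(t').\tag{6}$$
The first term equals $\|u\|^2$. In the second, write $u(t')=u(t)+(u(t')-u(t))$. Cauchy–Schwarz and (5) bound it by $O(T^{-0.04})\|u\|^2$.

By Lemma 2(a), the original squared norm and (4) agree within a factor $1+O(T^{-0.4})$ on functions supported in $[0,R)$. So the analogue $Q'$ of $Q$ in the new problem satisfies $Q'=(1+O(T^{-0.04}))Q$.

Take $f=f_W$. In the original problem both projections of $\xi$ are odd in $\xi$, so they vanish before $W$. By (3), their restrictions to $W$ minimize $\mathbb E[Q(z)-2\xi\sum fz]$, and by (1) they have $\mathbb EQ\le\varepsilon H$. Replacing $Q$ by $Q'$ moves the minimizers by $O(T^{-0.04}\sqrt{\varepsilon H})=O(\sqrt\varepsilon)$. It moves the minima by $o(H/T)$. This proves (a) and (b).

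By (3) and Lemma 2(b), $\log f$ is $O(T^{2\kappa}/H)$-Lipschitz on $[H/32,31H/32]$. Testing (3) with a bump on $W$ bounds the sum of $f$ over this interval by $O(H\sqrt{\varepsilon\psi(H)})$. Hence $f\lesssim T^{2\kappa}\sqrt{\varepsilon\psi(H)}$ there, and (c) follows. ∎

From now on $\|\cdot\|$, $y$ and $V$ refer to this translation-invariant problem, and $\psi$ is computed from the modified $\lambda$. For $D\le4R$ this changes $\psi(D)$ by at most a constant factor. By Lemma 4(a), delaying reveals by one index raises $V$ by $O(\varepsilon)$.

### B.3 Useful lemmas

The properties of $\nu_d$ give $\sum_j\nu_d(j)(1-\cos j\omega)\asymp\min(1,d|\omega|)^2$ for $|\omega|\le\pi$. Hence $\|z\|^2\asymp\int\psi(1/|\omega|)\,|\hat z|^2$. The energy at wavelengths up to $b$ is
$$[z]_b^2=\int\min(1,b|\omega|)^2\,\psi(1/|\omega|)\,|\hat z|^2\ \asymp\ \frac1b\sum_{b'\le b}\|\Delta_{b'}z\|^2.$$
A *cutoff at scale $D$* is supported on $O(D)$ consecutive sites and satisfies $|\nabla^a\chi|\lesssim D^{-a}$ for $0\le a\le3$.

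**Lemma 5.** Let $J_i$ be intervals of length $O(D)$ with bounded overlap, and let $\chi_i$ be cutoffs at scale $D$ supported on them.

(a) If $z$ is supported on one $J_i$, then $\psi(D)\|z\|_2^2\lesssim\|z\|^2\lesssim[z]_D^2$ and $\|z\|^2\lesssim D^3\psi(D)\|\nabla z\|_\infty^2$.

(b) Let $\bar z_i$ and $a_i$ be the mean and the least-squares affine fit of $z$ on a subinterval of $J_i$ of length $\gtrsim D$. Then
$$\sum_i\|\chi_i(z-\bar z_i)\|^2\lesssim\|z\|^2,\qquad\sum_i[\chi_i(z-a_i)]_b^2\lesssim[z]_b^2.$$

(c) If the $J_i$ have length $\asymp D$ and $z_i$ is supported on $J_i$, then $\|\sum z_i\|^2\lesssim\sum\|z_i\|^2$.

(d) If $\pi:\mathbb Z\to\mathbb Z$ is nondecreasing and at most two-to-one, with increments at most $2$, then $\|z\circ\pi\|\lesssim\|z\|$.

*Proof.* In (a), half of the mass of $|\hat z|^2$ lies at frequencies $\gtrsim1/D$. This gives the first two bounds. The third follows from $\psi(1/|\omega|)\le\psi(D)(1+D^2\omega^2)$.

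For the other parts, note that for $a=1,2$,
$$\int\min(1,d|\omega|)^{2a}|\hat z|^2\asymp\inf_{z=z_0+z_1}\|z_0\|_2^2+d^{2a}\|\nabla^az_1\|_2^2.$$
So a linear map that is bounded for $\|\cdot\|_2$ and for $\|\nabla^a\cdot\|_2$ is bounded for every positive mixture of these weights.

The weight of $\|\cdot\|$ is such a mixture with $a=1$. The weight of $[\cdot]_b$ is one with $a=2$, because for $u\le v$,
$$\min(1,u|\omega|)^2\min(1,v|\omega|)^2\asymp\sum_{u\le D\le2v}(u/D)^2\min(1,D|\omega|)^4.$$

The maps in (b) satisfy the two endpoint bounds by Poincaré's inequality, and the map in (d) does so directly. For (c), use the map $(z_i)\mapsto\sum\tilde\chi_i(z_i-\bar z_i)$, with $\tilde\chi_i=1$ on $J_i$ and the mean taken on an adjacent interval. ∎

A *family of scale $h$* is a sequence of scenarios inside $W$, indexed by $k$, together with disjoint $\mathcal F_0$-measurable *windows* of length $h$. The windows contain no ties. Each contains exactly one reveal, at position $k$, and the scenarios differ only in $k$. Write $y_k$ and $V(k)$ for their solutions and values. The spaces are nested, so $V(k')-V(k)=\mathbb E\|y_{k'}-y_k\|^2$ for $k'>k$.

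In window $i$, let $\chi_i$ be a cutoff supported in $[h/16,15h/16]$ and equal to $1$ on the *core* $[h/8,7h/8]$.

**Lemma 6.** Suppose each $y_k$ is the projection of a fixed process $y^\circ$ whose values on each window are known at its start. Put $e=y_k-y^\circ$, and let $\bar e_i$ be its mean on window $i$. For $k\in[h/4,3h/4)$ and $b\le h/32$,
$$\mathbb E\sum_i\|\Delta_b(\chi_i(e-\bar e_i))\|^2\lesssim V(k)-V(k-b)+(b/h)^2\,\mathbb E\|e\|^2.$$
For the basic scenarios, with $h=H$, $e=y_k$ and $b\le T^\kappa$, the same bound holds with the extra term $T^{8\kappa}b^2\varepsilon/H$.

*Proof.* Let $\chi=\sum\chi_i$, $w=\Delta_be$ and $z=\Delta_b^*(\chi^2w)$. The process $z$ is adapted to scenario $k-b$. Lemma 5(b,c), with means taken outside the support of $\chi$, gives $\|z\|\lesssim\|\chi w\|$. By orthogonality in scenario $k-b$,
$$\mathbb E\langle w,\chi^2w\rangle=\mathbb E\langle e,z\rangle=\mathbb E\langle y_k-y_{k-b},z\rangle\lesssim\sqrt{V(k)-V(k-b)}\,\sqrt{\mathbb E\|\chi w\|^2}.$$
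In the basic case there is also the term $\mathbb E[\xi\sum(\Delta_bf)\chi^2w]$. By Lemmas 4(c) and 5(a), it is $\lesssim T^{4\kappa}b\sqrt{\varepsilon/H}\,\sqrt{\mathbb E\|\chi w\|^2}$.

Now apply identity (6) to $w$. Its last term is a $\lambda$-mixture of quadratic forms with kernels $\nu_d(|t-t'|)(\chi(t)-\chi(t'))^2$. Put $d_0=\min(d,h)$. After applying $1+d_0\nabla$ in both variables, the kernel is $O((d_0/h)^2/d)$ and is supported on $|t-t'|\lesssim d$. By Schur's test, the form is
$$\lesssim\frac{d_0^2}{h^2}\int\frac{b^2\omega^2}{1+d_0^2\omega^2}|\hat e|^2\lesssim\frac{b^2}{h^2}\int\min(1,d|\omega|)^2|\hat e|^2.$$
Integrating in $d$ gives $O((b/h)^2\|e\|^2)$. This proves the claimed bound for $\mathbb E\|\chi w\|^2$.

Finally, $\Delta_b(\chi_i(e-\bar e_i))=\chi_iw+(\Delta_b\chi_i)(e(\cdot-b)-\bar e_i)$. Lemma 5(b) bounds both terms. ∎

### B.4 One step of the cascade

**Definition 4.** A *stage $(h,s)$* is a family of scale $h$ with the following two properties. Here and below, $\mathbb E$ also averages over $k$ uniform in $[h/4,3h/4)$.

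- **(S1)** $V(5h/8)-V(3h/8)\ge sh$.
- **(S2)** On the core of window $i$, $y_k$ equals an affine function plus some $Y_{k,i}\in\ell^2(\mathbb Z)$, with $\mathbb E\sum_i[Y_{k,i}]_b^2\le C_1sb$ for $1\le b\le h$.

The constant $C_1=C_1(\delta)$ is fixed in Lemma 9. Every stage has $s\lesssim\varepsilon$, by (S1).

**Lemma 7.** If $C_1$ is large enough, the basic scenarios contain a stage $(h_0,s_0)$ with $h_0=T^\kappa$ and $s_0\gtrsim1/T$.

*Proof.* Consider the windows of length $h_0$ whose middle quarters tile $[3H/8,5H/8]$. The increases of $V$ on the whole windows sum to at most five times those on the middle quarters, since the end effects are $O(\varepsilon h_0)$. By Lemma 4(b), one window has a middle increase $s_0h_0\gtrsim h_0/T$ and a whole increase at most $20s_0h_0$.

For (S2), take the localized function given by the basic case of Lemma 6. On average $V(k)-V(k-b)\lesssim s_0b$ for $b\le h_0/4$, and the other terms are $O(b/T)$. Larger $b$ follow from $[z]_{4b}\le4[z]_b$. ∎

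The next lemma gives the logarithmic gain.

**Lemma 8.** In a stage $(h,s)$, let $\tilde y$ be the moving average of $y_k$ over $[-D_0,D_0]$, with $D_0\ge1$. Let $U$ be the set of sites within $h/16$ of the reveal of some window. There is $C_2$, depending on $\delta$ and $C_1$, such that
$$\mathbb E\sum_U|\nabla\tilde y|^2\ \gtrsim_{C_1}\ s\sum_{C_2D_0\le D\le h/64}\frac1{D\psi(D)}.$$

*Proof.* By (S1), the average of $V(k+D)-V(k)$ is at least $2sD$.

In window $i$, take a cutoff $\eta_i$ supported in $[k-D,k+2D)$ and equal to $1$ on $[k,k+D)$. Let $\bar y_i$ be the mean of $y_k$ on $[k-D,k)$. Then $y_k-\sum\eta_i(y_k-\bar y_i)$ is adapted to scenario $k+D$. By Lemma 5(c),
$$sD\lesssim\mathbb E\sum_i\|\eta_i(y_k-\bar y_i)\|^2.$$

Split $y_k$ into the moving average of $\tilde y$ at scale $D/C_2$ and a remainder. Symmetric averages reproduce affine functions. So by (S2) and Lemma 5(b), the remainder contributes $O(C_1sD/C_2)$. For large $C_2$ this is absorbed on the left. Lemma 5(a) bounds the contribution of the moving average, and we get
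$$\frac{s}{D\psi(D)}\lesssim\frac{C_2^2}{D}\,\mathbb E\sum_i\Big(\sum_{|t-k|\le3D}|\nabla\tilde y(t)|\Big)^2,$$
where $t$ is the position in window $i$. Sum over $D$ and apply Hardy's inequality, in the form $\sum_DD^{-1}(\sum_{|t|\le3D}|w(t)|)^2\lesssim\sum_tw(t)^2$. ∎

Put $\mu_j=2^j\lambda([2^j,2^{j+1}))$. Then
$$2^j\psi(2^j)\asymp\sum_i\mu_i2^{-|i-j|}.\tag{7}$$
Call $h'=2^{j-4}$ *regular* if $\mu_i\le\mu_j2^{|i-j|/2}$ for all $i$. In that case (7) gives
$$\psi(h')\lesssim\lambda([16h',32h')),\qquad\psi(1)\lesssim h'^{3/2}\psi(h').\tag{8}$$

**Lemma 9.** There are $C_1$ and $C_3$, depending only on $\delta$, with the following property. Let $(h,s)$ be a stage, and let $h'\ge C_3$ be regular. Suppose that
$$\mathcal G:=\sum_{C_3h'\le D\le h/C_3}\frac{h'\psi(h')}{D\psi(D)}\ \ge\ C_3.$$
Then there is a stage $(h',s')$ with $s'\ge s\,\mathcal G/C_3$.

*Proof.* We choose a large power of two $q\ge\max(200,1/\delta)$, then $C_1$, then $C_3$.

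**Step 1: slots.** Draw $k$ uniformly, include it in $\mathcal F_0$, and let $y$ be the resulting solution. Cover the set $U$ of Lemma 8 by consecutive *slots* of length $D_0=2qh'$, so that each old reveal is at the start of a slot. Number the slots in time order, and measure positions from the start of the slot.

The *zone* of slot $i$ is $Z_i=[0,h')$. Let $a_i$ be the affine fit of $y$ on $Z_i$, and let $\gamma_i$ be its slope. Both are known at the start of the slot. Let $\rho_i$ be $y-a_i$ times a cutoff equal to $1$ on the slot and its two neighbours. Put
$$\Gamma=h'^3\psi(h')\,\mathbb E\sum_i\gamma_i^2.$$

By (S2) and Lemma 5(a,b), for $b\le D_0$,
$$\mathbb E\sum[\rho_i]_b^2\lesssim_qC_1sb,\qquad\mathbb E\sum\|\rho_i\|^2\lesssim_qC_1sh'.$$
Also $\sum_U|\nabla\tilde y|^2\lesssim D_0\sum\gamma_i^2+D_0^{-2}\sum\|\rho_i\|_2^2$. Lemma 8 therefore gives $sh'\mathcal G\lesssim_{q,C_1}\Gamma+sh'$. For large $C_3$ we conclude that
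$$\Gamma\gtrsim_{q,C_1}sh'\mathcal G,\qquad\mathbb E\sum[\rho_i]_b^2\le\frac{\Gamma b}{h'},\qquad\mathbb E\sum\|\rho_i\|^2\le\frac{\Gamma}{q^{10}}.\tag{9}$$

**Step 2: hidden time changes.** Take new independent fair signs $\zeta_i$. In $Z_i$ place $h'/(4q)$ ties:

- at positions $q,2q,\dots,h'/4$ if $\zeta_i=1$;
- at these positions shifted by $h'/2$ if $\zeta_i=-1$.

Call the two index maps $\tau_+\le\tau_-$. They agree after the zone. Reveal $\zeta_i$ at a position $k'>h'$ of its slot, and keep all old reveals at their sites.

The process $y$ remains optimal in the old scenario if all the $\zeta_i$ are added to $\mathcal F_0$. That enlarged space contains every process adapted to the new scenario. So the new solution $y_{k'}$ is the projection of $y$, and $V(k')$ equals a constant plus $\mathbb E\|y_{k'}-y\|^2$.

On $Z_i$, let $\pi_\pm(t)$ be the last site at which $\tau_+$ equals $\tau_\pm(t)$. The process equal to $y\circ\pi_{\zeta_i}$ on each zone, and to $y$ elsewhere, is adapted for every $k'$. On $Z_i$ it differs from $y$ by
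$$\gamma_i(\pi_{\zeta_i}(t)-t)+\rho_i\circ\pi_{\zeta_i}-\rho_i.$$

We have $\pi_+(t)-t\in\{0,1\}$. The function $\pi_-(t)-t$ is nonnegative. It lies within $O(1)$ of a trapezoid of height $h'/(4q)$ and slope $O(1/q)$. Both functions thus have squared norm $\lesssim q^{-2}h'^3\psi(h')+h'\psi(1)$. By (8), the first term dominates when $h'\ge q^4$. Lemma 5(c,d) and (9) now give
$$\mathbb E\|y_{k'}-y\|^2\lesssim\Gamma/q^2.\tag{10}$$

**Step 3: the new signs are valuable.** We claim that
$$V(qh')-V(2h')\gtrsim\Gamma/q^2.\tag{11}$$

Let $e=y_{qh'}-y$. Let $o_i$ be the conditional expectation of $\zeta_ie$ given the information at the start of slot $i$. The processes $\zeta_io_i$ are orthogonal components of $e$, so $\mathbb E\sum\|o_i\|^2\lesssim\Gamma/q^2$. Moreover $o_i$ vanishes before $Z_i$ and on $[h',qh')$.

Let $\eta_i\ge0$ be a cutoff supported in $[2h',81h']$ and equal to $1$ on $[3h',80h']$. Put $K(t)=\sum_{t'}m(|t-t'|)\eta_i(t')$. The supports of $o_i$ and $\eta_i$ are disjoint, so $\langle o_i,\eta_i\rangle=-\sum_tK(t)o_i(t)$. We estimate the two parts of this sum.

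*Sites beyond $qh'$.* Only scales $d\gtrsim qh'$ contribute. The part of $K$ due to $\nu_d$ has $\ell^2$ norm $O(h'/\sqrt d)$ and is supported within $O(d)$ of the slot. Since $o_i$ vanishes to the left, its squared $\ell^2$ norm on that range is at most a constant times its $\nu_d$-energy. By Cauchy–Schwarz in $d$, these sites contribute
$$O\big(\sqrt{h'\psi(h')/q}\ \|o_i\|\big).$$

*Sites in $Z_i$.* By (8), $K\asymp\psi(h')$ and $|\nabla K|\lesssim\psi(h')/h'$ on $Z_i$. Let $v$ be the value that $y_{qh'}$ takes on $Z_i$ when $\zeta_i=1$. Adaptedness gives $o_i=\frac12(v-v\circ\pi_-)$ on $Z_i$.

Write $v=a_i+\text{const}+\vartheta_i$. By (9), (10) and Lemma 5(a,b), the constant can be chosen so that $\psi(h')\,\mathbb E\sum\|\vartheta_i\|_2^2\lesssim\Gamma/q^2$. The affine part contributes $B\gamma_i$, where
$$B=\tfrac12\sum_{Z_i}K(t)(\pi_-(t)-t)\gtrsim h'^2\psi(h')/q.$$

For $\vartheta_i$, move $\pi_-$ onto $K$. The coefficient of $\vartheta_i(t')$ is half of $\sum_{\pi_-(t)=t'}K(t)-K(t')$. It is $O(\psi(h')/q)$, except at $O(h'/q)$ sites where it is $O(\psi(h'))$. So $\vartheta_i$ contributes $O(\psi(h')\sqrt{h'/q}\,\|\vartheta_i\|_2)$.

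Now let $z=\sum_i\zeta_i\gamma_i\eta_i$, which is adapted to scenario $2h'$. Summing the estimates above gives
$$\mathbb E\langle e,z\rangle=\mathbb E\sum_i\gamma_i\langle o_i,\eta_i\rangle\ge\big(c_0q^{-1}-O(q^{-3/2})\big)\frac{\Gamma}{h'},$$
with $c_0=c_0(\delta)>0$. Fix $q$ so that the first term dominates. We have $\mathbb E\|z\|^2\lesssim\Gamma/h'^2$ and $\mathbb E\langle e,z\rangle=\mathbb E\langle y_{qh'}-y_{2h'},z\rangle$. Cauchy–Schwarz proves (11).

**Step 4: the new stage.** By (11), $V$ increases by at least $s'h'$ on some subinterval of $[2h',qh']$ of length $h'/4$, where $s'\asymp\Gamma/(q^3h')$. In each slot, take the window of length $h'$ with this middle quarter. It contains no tie and no old reveal, and (S1) holds.

For (S2), take $\rho_i$ plus the localized correction from Lemma 6, applied with $y^\circ=y$. By (9), (10) and Lemma 6, the expected sum of the squared seminorms $[\cdot]_b^2$ is $\lesssim\Gamma b/h'\lesssim q^3s'b$. This constant does not depend on $C_1$. We fix $C_1$ above it and above the constant of Lemma 7.

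Finally, (9) gives $s'\ge s\mathcal G/C_3$ for large $C_3$. ∎

### B.5 Proof of Proposition 1

**A lower bound on $D\psi(D)$.** Take the stage of Lemma 7, and keep its spaces $\mathcal A$. Add deterministic ties in the core, along a progression with spacing $\lceil1/\delta\rceil$. Definition 3 allows this, and $y_k$ is unchanged.

Predictable processes are constant across ties, and $\|z\|^2\gtrsim\psi(1)\|\nabla z\|_2^2$. Summing Lemma 4(a) over the $O(1)$ progressions gives $\psi(1)\sum_{\text{core}}|\nabla y_k|^2\lesssim\varepsilon$. Lemma 8 with $D_0=1$ then yields
$$D\psi(D)\gtrsim T^{-c}\psi(1),\qquad1\le D\le h_0.\tag{12}$$
The values of $D$ near the two ends are covered because $\psi(2D)\asymp\psi(D)$.

**Choice of scales.** Let $L=L(\delta)\ge2$ be a large integer, and define
$$E_j=\max_i\big(\log_2\mu_i-|i-j|/L\big).$$
This sequence is $1/L$-Lipschitz, and $2^j\psi(2^j)\lesssim2^{E_j}$ by (7). Let $j_0=\log_2h_0$. Lemma 3 and (12) give
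$$|E_j-\log_2\psi(1)|\le\beta:=c\log_2T+O(1),\qquad0\le j\le j_0.$$

Call $j$ a *contact* if $E_j=\log_2\mu_j$. Then $2^{j-4}$ is regular. Every maximizer in the definition of $E_j$ is a contact. So on an interval without interior contacts, $E$ is the maximum of two lines of slopes $\pm1/L$. Such an interval in $[0,j_0]$ has length at most $4\beta L+2$.

Fix $c<\min(1/(2N),\kappa/(20L))$, so that this length is below $j_0/4$. Let $j_{a+1}$ be the largest contact not exceeding $j_a-L$, and stop when $j_a\le j_0/2$. All these indices are at least $j_0/4-L$. Put
$$U_a=E_{j_{a+1}}-\min_{[j_{a+1},j_a]}E\ \ge0.$$

**Iteration.** Apply Lemma 9 successively, with $h'=2^{j_{a+1}-4}$. For large $L$, at least $L/4$ of the scales in the sum $\mathcal G$ lie within $L$ of the point where this minimum is attained. Hence $\mathcal G\gtrsim L2^{U_a}$.

We fix $L$ so large that $\mathcal G\ge2^{1+U_a}C_3$. This choice does not depend on $c$. Each step then multiplies $s$ by at least $2^{1+U_a}$. Since $s_0\gtrsim1/T$ and every stage has $s\lesssim\varepsilon$,
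$$\sum_a(1+U_a)\le\beta+O(1).$$

On $[j_{a+1},j_a-L]$, $E$ is the maximum of two lines of slopes $\pm1/L$. It changes by at most $1$ on $[j_a-L,j_a]$. Therefore
$$\frac{j_a-j_{a+1}}L\le3+2U_a+E_{j_a}-E_{j_{a+1}}.$$
Summing over $a$ gives $j_0/(2L)\le5\beta+O(1)$, that is,
$$\frac{\kappa}{2L}\log_2T\le5c\log_2T+O(1).$$
This is false for large $T$, because $c<\kappa/(20L)$. So some scenario has gain greater than $\varepsilon$. This proves Proposition 1, and with it Theorem 2. ∎
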